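# Closed-Loop Quadrature Compressive Sampling for Radar Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—In quadrature compressive sampling (QuadCS), a radar echo is mixed with a ±1 chipping sequence, filtered and sampled at a low rate. The chips are drawn in advance, although their generator could read the samples already taken. This paper determines how far such feedback can lower the sampling rate within a single pulse. We consider a linear frequency modulated waveform with time-bandwidth product $N=BT$, $K$ random targets and a fixed input signal-to-noise ratio. Without feedback, a prescribed hit rate takes $\Theta(K\log(N/K))$ samples. We prove that, for $\log N\le K\le N/C$, the best feedback divides this number by a factor of order $\log\big(2+N/(K^2\log(N/K))\big)$. Thus a bounded number of samples per target suffices when $K\le N^{1/2-\epsilon}$, whereas feedback gains only a constant factor once $K\ge\sqrt{N/\log N}$. The upper bound is attained with binary chips that emulate superposed chirp bursts. The lower bound holds for every feedback rule.**

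***Index Terms*—Adaptive sensing, Analog-to-information conversion, Compressive sampling, Large sieve, Quadrature sampling.**

## I. Introduction

Wideband radar receivers are limited by the speed of their analog-to-digital converters (ADCs). The QuadCS system of Xi, Chen and Liu [1] relaxes this limit by combining a random demodulator [2] with quadrature sampling. An echo of bandwidth $B$ is multiplied by a binary chipping sequence and filtered to a bandwidth $B_{cs}\ll B$. An observation interval $T$ then gives $M=B_{cs}T$ complex samples instead of $N=BT$. For $K$ targets, the simulations in [1] lead to the design rule

$$B_{cs}\approx 1.78\,(K/T)\log(BT/K).\tag{1}$$

Later work gave restricted isometry guarantees for modulated systems of this kind within logarithmic factors of (1) [3]. Other work matched the mixing sequence to prior statistics of the input [4]–[6].

The chip generator is a digital circuit, so its output could depend on earlier ADC samples. Existing results on adaptive sensing do not show whether this would help. With arbitrary linear measurements, Indyk, Price and Woodruff [7] reduced the count from $K\log(N/K)$ to $\mathcal O(K\log\log(N/K))$, and limits on such gains were studied in [8]–[10]. In contrast, adaptively chosen time samples of a Fourier-sparse signal must number $\Omega(K\log(N/K)/\log\log N)$ [11], and several other constrained ensembles also gain little [12]. QuadCS belongs to neither class. Its weights are binary, and each sample sees only a short piece of the echo, which cannot be measured again.

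In this paper, we close the loop from the ADC to the chip generator and determine the least bandwidth that locates a prescribed fraction of the targets. For linear frequency modulated (LFM) echoes at a fixed input signal-to-noise ratio (ISNR), it is

$$B_{cs}\asymp\frac KT\cdot\frac{\log(BT/K)}{\log(2+\Lambda)},\qquad \Lambda=\frac{BT}{K^2\log(BT/K)}.\tag{2}$$

The transition near $K=\sqrt{BT}$ has a simple cause. One sample integrates $L=B/B_{cs}$ chips, so it can single out one of about $L$ range cells. Focusing pays only when most cells are empty, which requires $K\ll L\le N/K$. To our knowledge, neither side of (2) was previously known.

The proof has three parts. i) We show that binary chips can focus a sample on an interval of delays, and we control the image response caused by real-valued mixing. ii) We narrow these intervals by the accelerating search of [7]. Run separately for each target, this search would cost an extra factor $\log\log N$. We remove the factor by letting different searches share samples at different power levels, as in superposition coding [13]. iii) We show that the samples of any closed-loop receiver can be predicted from their past, with an error controlled by the large sieve. This limits the information they carry. Our guarantees concern random scenes in white noise, while those of [7] concern worst-case signals.

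Section II gives the model. Section III describes the closed-loop system and Section IV analyzes it. Section V proves the converse and derives (2). Section VI concludes. The lemmas are proved in the Appendix.

We write $e(u)=\exp(j2\pi u)$, and $(\cdot)^*$ denotes conjugation. Logarithms are natural, and $\ell=\log(N/K)$. Delays are taken modulo $N$, and for a delay difference $v$, $|v|$ is the cyclic distance. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, these constants and those implied by $\asymp$ depend only on the parameters $\rho$ and $\eta$ defined below.

## II. Signal Model and Performance Measure

### A. Signal Model

Let $N$ be even. The Nyquist-sampled periodic LFM waveform is $\chi_t=e(t^2/2N)$, which is also a Zadoff–Chu sequence. Its cyclic shifts form an orthogonal waveform-matched dictionary. The complex envelope of the echo is

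$$\tilde s_t=\sum_{k=1}^K\tilde\nu_k\chi_{t-n_k}=\chi_t\sum_{k=1}^Kx_k\,e(-n_kt/N),\qquad 0\le t<N,\tag{3}$$

where $x_k=\tilde\nu_k\chi_{n_k}$.

We use the scene distribution of the simulations in [1]. The delays $n_k$ are uniform on $\mathbb Z_N$, the gains are uniform on $(0,1]$, the phases are uniform, and all are independent. The $x_k$ then have the same law as the $\tilde\nu_k$ and are independent of the delays. The noise samples $z_t$ are independent $\mathcal{CN}(0,\sigma^2)$ variables. Since $\mathbb E|\tilde s_t|^2=K/3$, the ISNR is $\rho=K/(3\sigma^2)$.

### B. Open-Loop and Closed-Loop Receivers

Feedback needs a causal filter, so we use the integrate-and-dump filter of [2] in place of the ideal filter analyzed in [1]. For an integer $M\le N$, let $L=N/M$ and define the *blocks* $I_m=\mathbb Z\cap[mL,(m+1)L)$, $0\le m<M$. With chips $\varepsilon_t=\pm1$, the compressive *I* and *Q* samples are

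$$y_m=L^{-1/2}\sum_{t\in I_m}\varepsilon_t(\tilde s_t+z_t)=\sum_kx_ka_m(n_k)+\zeta_m,\tag{4}$$

where $a_m(n)=L^{-1/2}\sum_{t\in I_m}\varepsilon_t\chi_te(-nt/N)$ and $\zeta_m$ is Gaussian noise.

In an *open-loop* receiver, the chips depend only on a random seed. In a *closed-loop* receiver, the chips in $I_m$ may also depend on $y_0,\dots,y_{m-1}$. Either receiver outputs a set $\mathcal D$ of at most $K$ delays. Its *hit rate* is $K^{-1}\sum_k\mathbb P\{n_k\in\mathcal D\}$.

Fix $\rho>0$ and $0<\eta\le1/2$. Let $M_{\rm ol}$ and $M_{\rm cl}$ be the least $M$ for which an open-loop and a closed-loop receiver, respectively, can have hit rate at least $1-\eta$.

## III. Closed-Loop QuadCS System

In Sections III and IV we assume that

$$L\ge C_1K,\qquad M\ge C_1\log N,\qquad M\ge C_1\frac{K\log N}{\log(L/K)}.\tag{5}$$

In particular, $M\ge C_1K$. We also use a large absolute constant $b\ge 8000$, fixed in Lemma 2. The constant $C_1$ is chosen last, and no constant $C$ in these two sections or in the proofs of their lemmas depends on it.

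### A. Chip Generation Subsystem

Fix a smooth even function $0\le\phi\le1$, supported in $(-1/10,1/10)$ and equal to 1 on $[-1/20,1/20]$. The *burst* with integer time $t_0$, center $c$ and width $w$ is

$$u_t=\phi\Big(\frac{t-t_0}L\Big)\,e\Big(\frac{c(t-t_0)}N-\frac{w(t-t_0)^2}{2NL}\Big).\tag{6}$$

A block may contain several bursts, with weights $\alpha>0$ of total at most 1. Its chips are drawn independently, using fresh random bits, with means

$$\bar\varepsilon_t=\sum_{\rm bursts}\alpha\,{\rm Re}\{u_t\chi_t^*\}.\tag{7}$$

The factor $\chi_t^*$ dechirps the echo, as in stretch processing [14]. The burst then selects delays near $c$ through the response

$$H_w(v)=\frac1{2\sqrt L}\sum_{s\in\mathbb Z}\phi(s/L)\,e\Big(-\frac{vs}N-\frac{ws^2}{2NL}\Big).\tag{8}$$

### B. Coarse Search Subsystem

The search uses the first half of the pulse and proceeds in *levels* $r=0,1,\dots,R$. Put

$$G_0=\frac{\min(L,M)}{bK},\quad G_{r+1}=G_r^{1.1},\quad w_r=\frac N{KG_r},\quad A_r=\sqrt{KG_r},\quad \alpha_r=2^{-r-1}.\tag{9}$$

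Thus $w_0=b\max(L,M)$, and $G_0\ge C_1/b$ can be taken as large as needed. Let $R$ be the last $r$ with $w_r\ge bM$. Then

$$w_RG_R^{-0.1}<bM,\qquad \log G_R\ge\tfrac12\log(L/K).\tag{10}$$

*1) Tracks.* There are $J=\lceil10KG_0\rceil$ tracks, numbered $0\le i<J$. Track $i$ is alive at level 0 with center $c_{i,0}=c_0+iN/J$, where $c_0$ is uniform on $[0,N)$. Every delay lies within $w_0/20$ of an initial center.

A track alive at level $r$ uses three consecutive blocks. It places in them bursts of center $c_{i,r}$, width $w_r$ and weight $\alpha_r$, at the times

$$t_0,\qquad t_1=t_0+\lfloor L\rfloor,\qquad t_2=t_0+2\lfloor L\rfloor+\tau_r.$$

Here $t_0$ is an integer nearest to the middle of the first block, and $\tau_r=\lceil KG_r^{0.9}\rceil\le L/10$.

Let $Y_0,Y_1,Y_2$ be the three samples after the cancellation described below. Let $c_{i,r+1}$ be the point $c'$ nearest to $c_{i,r}$ for which $e(-c'\tau_r/N)$ has the phase of $Y_0Y_2(Y_1^*)^2$. The track *survives*, and is alive at level $r+1$, if

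$$|Y_0|\ge\sqrt K\,G_r^{0.4}\quad\text{and}\quad|c_{i,r+1}-c_{i,r}|\le w_r.\tag{11}$$

Otherwise it places no further bursts. Every live track therefore satisfies $|c_{i,r}-c_{i,0}|\le2w_0$. A track that survives level $R$ is *finished*.

*2) Schedule.* Divide the blocks into frames of 60 slots, with three blocks per slot. Define

$$D_r=0\quad(r\ge R),\qquad D_r=D_{r+1}+D_{r+30}+1\quad(r<R).\tag{12}$$

Track $i$ performs level $r$ in frame $i+D_0-D_r$. If $r\le R-30$, it uses slot $r\bmod30$. Otherwise it uses slot $30+(r\bmod 30)$, which it has to itself. The levels sharing a slot are distinct and differ by multiples of 30, so their weights total less than 1.

Since $1.1^{-1}+1.1^{-30}<1$, downward induction gives $D_r+1\le1.1^{R+30-r}$. For large $G_0$ it follows that

$$D_0\le18\log G_R/\log G_0\le\log G_R\le\log N.\tag{13}$$

Also $J\le11M/b$. Hence the search takes $180(J+D_0)\le M/2$ blocks.

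*3) Cancellation.* For a finished track, let $t_*$ and $Y_0$ be its first time and first sample at level $R$. Set

$$\hat n=c_{i,R+1},\qquad \hat X=\frac{Y_0}{\alpha_RH_{w_R}(\hat n-c_{i,R})}.$$

Its contribution at a lower level $r$ and time $t_q$ is estimated by

$$\hat d_q=\alpha_r\hat X\,H_{w_r}(\hat n-c_{i,r})\,e\big(-\hat n(t_q-t_*)/N\big).\tag{14}$$

We put $\hat d_q=0$ if the track does not finish or the denominator vanishes. Each track forms $Y_q$ by subtracting from the ADC sample the estimates of all *higher-level* tracks in its slot. Lower-level tracks are treated as noise.

This rule is causal. Suppose that level $r$ is performed in frame $f$. Every higher-level track in that slot has finished or died by the end of frame $f+D_{r+30}$. By (12), the next level is performed in frame $f+D_{r+30}+1$.

### C. Fine Ranging Subsystem

Call a track *strong* if it is alive at level $R$ and there $|Y_0|\ge\eta\alpha_RA_R/24$. Let $K_1=\lceil C_2K\rceil$, where $C_2=C_2(\rho,\eta)$ is fixed in the proof of Theorem 1. If more than $K_1$ tracks are strong, the receiver outputs the empty set.

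Otherwise it finds the exact delays from phase differences, a device familiar from sparse Fourier algorithms [11]. Put $\vartheta=G_R^{-0.2}$ and $S=\lceil31\log N/\log G_R\rceil$.

**Lemma 1**: *There are integer lags $l_1,\dots,l_S\in[N/16,N/8]$ such that, for every integer $1\le\Delta\le\vartheta N$, fewer than $S/3$ of the numbers $\Delta l_q/N$ are within $2\vartheta$ of an integer. Moreover, for each $q$ there are $K_1$ pairs of integer times $(t,t+l_q)$ in $[N/2,7N/8]$ such that all $2K_1S$ times lie in distinct unused blocks, at least $L/8$ from the block ends.*

***Proof***: *See Appendix A.*

Delay all these times by $\lfloor pL\rfloor$, where $p$ is a fresh uniform integer in $[0,M/10]$. Give each strong track one pair for each lag. At both times of a pair, the track places a burst of center $c_{i,R}$, width $w_R$ and weight 1.

A pair with samples $y,y'$ and lag $l_q$ *votes* for the integer $n$ if:

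- $|y|\ge\sqrt KG_R^{0.4}$;
- $|n-c_{i,R}|\le w_R$;
- $\arg(y'y^*)/2\pi+nl_q/N$ is within $\vartheta$ of an integer.

The track reports $n$ if $n$ receives more than $2S/3$ votes. Lemma 1 allows at most one such $n$. The set of reports, trimmed arbitrarily to $K$ elements if necessary, is $\mathcal D$.

## IV. Delay-Domain Analysis of the Closed-Loop System

By (7), $\bar\varepsilon_t\chi_t=\sum\frac\alpha2(u_t+u_t^*\chi_t^2)$. On substituting (6), we find that a burst contributes two terms to the mean of $a_m(n)$. The direct term is $\alpha H_w(n-c)e(-nt_0/N)$. The image term has modulus $\alpha|H_{w+2L}(2t_0-n-c)|$.

Let $k$ be the target nearest to $c$, with ties broken by index. Define the *desired signal*, the *leakage* and the *image* of the burst by

$$d=\alpha x_kH_w(n_k-c)e(-n_kt_0/N),$$

$$U=\sum_{k'\ne k}|H_w(n_{k'}-c)|,\qquad V=\sum_{k'}|H_{w+2L}(2t_0-n_{k'}-c)|.$$

Then

$$\Big|y_m-\sum_{\rm bursts}d\Big|\le|\xi_m|+\sum_{\rm bursts}\alpha(U+V),\tag{15}$$

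where $\xi_m=\zeta_m+L^{-1/2}\sum_{t\in I_m}(\varepsilon_t-\bar\varepsilon_t)\tilde s_t$. Given the scene and the past,

$$\mathbb E|\xi_m|^2\le2\sigma^2+L^{-1}\sum_{t\in I_m}|\tilde s_t|^2.\tag{16}$$

The right side has mean at most $CK$.

Write $\omega_w(v)=(1+|v|/w)^{-2}$. If $n$ is uniform on $\mathbb Z_N$, $c$ is fixed and $w\ge1$, then both $\omega_w(n-c)$ and $\omega_w(2n-c)$ have mean at most $Cw/N$.

**Lemma 2**: *If $b$ is a large enough absolute constant and $bM\le w\le N/b$, then, with $A=\sqrt{N/w}$,*

$$|H_w(v)|\le CA\,\omega_w(v)^2,\qquad|H_w'(v)|\le CA/M\qquad\text{for all }v,$$

*and $|H_w(v)|\ge A/4$ for $|v|\le w/20$.*

***Proof***: *See Appendix B.*

The centers depend on the scene, so we need bounds on $U$ and $V$ that do not involve them. Consider a burst of track $i$ with center $c=c_{i,r}$ and width $w_r$.

For $k'\ne k$, the distance $|n_{k'}-c|$ is at least $|n_{k'}-n_k|/2$ and at least $|n_k-c|$. We apply one of these inequalities to each factor $\omega$ in Lemma 2. Since $|c-c_{i,0}|\le2w_0$, this gives

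$$U\le\bar U_{i,r}:=CA_r\sum_{k}\sum_{k'\ne k}\omega_{w_r}(n_{k'}-n_k)\,\omega_{w_0}(n_k-c_{i,0}).\tag{17}$$

At every level, $w_0/b\le w_r+2L\le2w_0$. Hence, for a burst at time $t$,

$$V\le\bar V_{i,t}:=CA_0\sum_k\omega_{w_0}(2t-n_k-c_{i,0}).\tag{18}$$

Let $d_0,d_1,d_2$ be the desired signals of track $i$ at level $r$. The track has a *fault* at level $r$ if it is alive there and

$$\max\big\{U,\ \max_q|Y_q-d_q|\big\}>\sqrt KG_r^{0.1}.$$

It is *locked on target $k$* at level $r$ if it is alive there and

$$|c_{i,r}-n_k|\le w_r/20,\qquad \alpha_r|x_k|\ge8G_r^{-0.1}.$$

**Lemma 3**: *Suppose that a track is alive at level $r\le R$ and has no fault there.*

*a) If it survives, then at level $r+1$ it is locked on the target nearest to $c_{i,r}$.*

*b) If it is locked on $k$ at level $r$, then $k$ is that nearest target and the track survives.*

*c) If it is locked at level $r\le R-30$ and has no later fault, then it finishes, and $|\hat d_q-d_q|\le\alpha_r\sqrt K$ at level $r$.*

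***Proof***: *See Appendix C.*

A track that dies leaves its signal uncancelled and can cause faults in other tracks. The next lemma shows that this cascade stays small.

**Lemma 4**: *Fix a target $k$ and let $\beta=n_k-c_0 \bmod N$. Given $\beta$, each track has a fault at level $r$ with probability at most $CG_r^{-0.1}$.*

***Proof***: *See Appendix D.*

**Theorem 1**: *If (5) holds with a sufficiently large $C_1=C_1(\rho,\eta)$, the closed-loop system has hit rate at least $1-\eta$.*

**Proof**: First we count the targets that reach the fine ranging stage. Assign to target $k$ the track whose initial center is nearest to $n_k$. The index of this track is determined by $\beta$. If $|x_k|\ge\eta/3$, the track is locked on $k$ at level 0.

If the track also has no fault, Lemma 3 shows that at level $R$ it is locked on $k$ and has $k$ as its nearest target. It is then strong, because

$$|Y_0|\ge\eta\alpha_RA_R/12-\sqrt KG_R^{0.1}\ge\eta\alpha_RA_R/24.$$

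Let $\mathcal T$ be the set of such targets. They have distinct tracks and distinct delays. By Lemma 4,

$$\mathbb E|\mathcal T|\ge(1-\eta/3-CG_0^{-0.1})K.\tag{19}$$

Next we count the strong tracks. The slot at level $R$ is not shared, so

$$|Y_0|\le|\xi_m|+C\alpha_RA_R\sum_k\omega_{w_0}(n_k-c_{i,0})+\alpha_R\bar V_{i,t_0}.$$

The last two terms have mean at most $C\alpha_RA_R/G_0$. Apply Markov's inequality to them and to $|\xi_m|^2$. A given track is then strong with probability at most

$$C/G_0+C/(\alpha_R^2G_R)\le C/G_0.$$

The expected number of strong tracks is therefore at most $CK$. Choose $C_2$ so that this number exceeds $K_1$ with probability at most $\eta/3$.

Now consider fine ranging. Call a pair *good* if both samples are within $\sqrt KG_R^{0.1}$ of their desired signals. Call a strong track *spoiled* if at least $S/3$ of its pairs are not good.

Condition on the scene and on the first half of the pulse. Because of the shift $p$, a given burst falls in any given block with probability at most $10/M$. Since $w_0\ge L$, (16) and (18) give

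$$\mathbb E|\xi|^2\le C\Big(K+N^{-1}\sum_t|\tilde s_t|^2\Big),\qquad\mathbb EV\le CA_0Kw_0/N\le C\sqrt K.$$

Markov's inequality, applied first to each pair and then to the number of pairs that are not good, shows that a track with $\bar U_{i,R}\le\frac12\sqrt KG_R^{0.1}$ is spoiled with conditional probability at most

$$CG_R^{-0.1}\Big(1+(NK)^{-1}\sum_t|\tilde s_t|^2\Big).$$

To count the remaining tracks, note that $\sum_i\omega_{w_0}(n-c_{i,0})\le C$ for every $n$. Thus

$$\sum_i\mathbb E\bar U_{i,R}\le CKA_R/G_R\le CK^{3/2}.$$

Let $Z$ be the number of spoiled tracks, with $Z=0$ if fine ranging is not run. At most $K_1$ tracks take part, so these estimates give $\mathbb EZ\le CKG_R^{-0.1}$.

Finally, consider an unspoiled strong track with nearest target $k$. If a good pair has $|y|\ge\sqrt KG_R^{0.4}$, Lemma 2 gives $|n_k-c_{i,R}|\le Cw_RG_R^{0.025}$. The pair also measures $-n_kl_q/N$ modulo 1 with error at most $CG_R^{-0.3}\le\vartheta$.

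If the track reports $n$, more than $S/3$ good pairs vote for $n$. For each of them, $(n-n_k)l_q/N$ is within $2\vartheta$ of an integer. Since $|n-n_k|\le Cw_RG_R^{0.025}\le\vartheta N$, Lemma 1 forces $n=n_k$. Conversely, if the track is the one assigned to a target $k\in\mathcal T$, every good pair votes for $n_k$, and so $n_k$ is reported.

Thus at most $Z$ targets of $\mathcal T$ are unreported, and at most $Z$ reports are false. Trimming removes at most $Z$ reports. By (19), the hit rate is at least $1-2\eta/3-CG_0^{-0.1}\ge1-\eta$. ■

## V. Minimum Sampling Rate of the QuadCS System

We now consider an arbitrary receiver. As in [8] and [11], we bound the mutual information between the scene and the samples. A bound on the sample power would be too weak, since feedback can align the chips with the echo. We bound the power of a prediction error instead.

For Lemmas 5 and 6 and Theorem 2, multiply $y_m$, $a_m$ and $\zeta_m$ by $(L/|I_m|)^{1/2}$. Then $\zeta_m\sim\mathcal{CN}(0,\sigma^2)$, independently of the scene, the seed and the past. Assume $N\ge 10K$, and divide $\mathbb Z_N$ into $10K$ intervals, called *gates*, of size $s=\lfloor N/10K\rfloor$ or $s+1$.

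**Lemma 5**: *For every block and every choice of chips,*

$$\sum_{\text{gates }\mathcal G}\ \max_{n\in\mathcal G}|a_m(n)|^2\le W:=20K+2\pi L.$$

***Proof***: *See Appendix E.*

Call a target *lone* if no other target lies in its gate. Let $\mathcal Z$ consist of the seed, the gate of every target, and the pairs $(n_k,x_k)$ of all targets that are not lone. Given $\mathcal Z$, the lone delays are independent and uniform on distinct gates.

**Lemma 6**: *There are predictions $\hat y_m$, depending only on $\mathcal Z$ and $y_0,\dots,y_{m-1}$, such that on every realization*

$$\sum_m|y_m-\hat y_m|^2\le2\sum_m|\zeta_m|^2+16WK\ell.$$

***Proof***: *See Appendix F.*

**Theorem 2**: *Let $\Lambda=N/(K^2\ell)$. There is an absolute constant $C$ such that, for $N/K\ge C$ and every $\rho>0$, each closed-loop receiver with hit rate at least $1/2$ satisfies*

$$M\ge\frac{K\ell}{C\log\big(2+\rho(1+\Lambda)\big)}.\tag{20}$$

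*If the receiver is open-loop, then $M\ge K\ell/(4\log(1+\rho))$.*

**Proof**: Let $\mathcal I$ be the mutual information between the scene and the samples, given $\mathcal Z$. Let $h$ be the number of lone targets whose delays are in $\mathcal D$. A target fails to be lone with probability at most $K(s+1)/N\le1/5$, so $\mathbb Eh\ge0.3K$.

If $\mathcal D$ were conditionally independent of the scene given $\mathcal Z$, we would have

$$\mathbb E\,s^h\le\mathbb E\prod_{\mathcal G}\big(1+|\mathcal D\cap\mathcal G|\big)\le \exp(K).$$

Apply the Donsker–Varadhan inequality ${\rm KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Q\exp(f)$ with $f=h\log s$. For large $N/K$ it gives

$$\mathcal I\ge0.3K\log s-K\ge K\ell/4.\tag{21}$$

In the other direction, the chain rule, the Gaussian maximum entropy bound, Jensen's inequality and Lemma 6 give

$$\mathcal I\le\sum_m\log\frac{\mathbb E|y_m-\hat y_m|^2}{\sigma^2}\le M\log\Big(2+\frac{48\rho W\ell}M\Big).\tag{22}$$

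Put $\theta=K\ell/M$. Then $W\ell/M=20\theta+2\pi\Lambda\theta^2$, so (21) and (22) imply

$$\theta/4\le\log\big(2+\rho(1+\Lambda)\big)+2\log(1+\theta)+7.$$

Since $2\log(1+\theta)\le\theta/8+C$, this proves (20).

For an open-loop receiver, $\mathbb E|y_m|^2=\sigma^2(1+\rho)$. The first inequality in (22), used with $\hat y_m=0$, gives $\mathcal I\le M\log(1+\rho)$. ■

Theorem 2 also holds for every Zadoff–Chu root coprime to $N$, because changing the root only relabels the delays in Lemma 5. The proof applies as well to a receiver that reads $M$ distinct Nyquist samples in any adaptive order. In that case $W=10K$, and the result is $M\ge K\ell/(C\log(2+\rho))$. The corresponding bound in [11], stated for $\ell_2/\ell_2$ recovery, is smaller by a factor $\log\log N$.

When $\Lambda$ is bounded, a standard correlation receiver attains (20).

**Lemma 7**: *If $N/K\ge C$, then $M_{\rm ol}\le CK\ell$.*

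***Proof***: *See Appendix G.*

**Theorem 3**: *Fix $\rho>0$ and $0<\eta\le1/2$. For $\log N\le K\le N/C$,*

$$M_{\rm ol}\asymp K\log(N/K),\qquad M_{\rm cl}\asymp\frac{K\log(N/K)}{\log\Big(2+\dfrac N{K^2\log(N/K)}\Big)}.$$

**Proof**: Theorem 2 gives both lower bounds. Lemma 7 gives the upper bound on $M_{\rm ol}$, and also the upper bound on $M_{\rm cl}$ when $\log\Lambda\le3C_1$.

Suppose that $\log\Lambda>3C_1$. Then $K\le\sqrt N$, so $\log N\le2\ell$. Also $\log\Lambda\le\ell$. Take $M=\lceil2C_1K\ell/\log\Lambda\rceil$. Then $M\ge C_1K\ge C_1\log N$, and

$$\frac LK=\frac N{KM}\ge\frac{\Lambda\log\Lambda}{3C_1}\ge\Lambda\ge C_1.$$

It follows that $C_1K\log N/\log(L/K)\le M$. Thus (5) holds and Theorem 1 applies. ■

**Corollary 1**: *Under the conditions of Theorem 3, the least closed-loop bandwidth is given by (2). In particular:*

*a) If $K\le(BT)^{1/2-\epsilon}$, then $B_{cs}\asymp K/T$, with constants depending also on $\epsilon>0$.*

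*b) If $K=Q^{-1}\sqrt{BT/\log BT}$ with $Q\ge2$, feedback divides the required bandwidth by a factor of order $\log Q$.*

*c) If $K\ge\sqrt{BT/\log BT}$, then $B_{cs}\asymp(K/T)\log(BT/K)$, with or without feedback.*

***Proof***: Use $M=B_{cs}T$. In the three cases, respectively, $\log(2+\Lambda)\asymp\log N$, $\Lambda\asymp Q^2$ and $\Lambda\le2$. ■

## VI. Conclusions and Discussions

We have determined, up to constant factors, what feedback to the chip generator is worth in QuadCS. The order of the design rule (1) is optimal among open-loop receivers. It remains optimal under feedback when the number of targets is at least about $\sqrt{BT/\log BT}$. Below that point its logarithmic factor shrinks, and it disappears when $K$ is polynomially smaller than $\sqrt{BT}$.

Three matters are left open. The first is implementation. The constants in Theorem 1 are very large, and we make no claim of a gain at the parameter values simulated in [1].

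The second is the scope of the model. We assumed on-grid delays, a causal filter and an LFM waveform that fills the observation interval. The matching bounds also require $K\ge\log N$. Noise-like phase codes do not map intervals of delay to intervals of frequency, so their closed-loop rate may be different.

The third is amplitude accuracy. By Lemma 5, the energy captured from the lone targets totals $\mathcal O(MK+N)$, against $\Theta(NK)$ at the Nyquist rate. This suggests that feedback replaces the noise-folding factor $B/B_{cs}$ observed in [1] by $\min(K,B/B_{cs})$. We have not proved this.

## Appendix

### A. Proof of Lemma 1

Choose the lags independently and uniformly, and fix $\Delta$. As $l$ ranges over $[N/16,N/8]$, the number $\Delta l/N$ comes within $2\vartheta$ of at most $\Delta/16+2$ integers. Each of these integers accounts for at most $4\vartheta N/\Delta+1\le5\vartheta N/\Delta$ values of $l$.

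One lag therefore has this property with probability at most $C\vartheta$. The probability that at least $S/3$ lags have it is at most

$$2^S(C\vartheta)^{S/3}\le G_R^{-S/30}<1/N.$$

A union bound over $\Delta$ proves the first claim.

By (5) and (10), $K_1S\le M/30$. We place the pairs one at a time. At least $M/4-2$ blocks lie inside $[N/2,3N/4]$. Each contains an integer $t$ such that both $t$ and $t+l_q$ are at least $L/8$ from all block ends, because each of the two conditions excludes at most $L/4+2$ of its integers.

A block used by an earlier pair rules out at most three starting blocks: itself, and two whose partner it could be. At most $6K_1S\le M/5$ starting blocks are ruled out, so a choice always remains. ■

### B. Proof of Lemma 2

Let $\kappa=w/M\ge b$, and let $\hat\phi$ be the Fourier transform of $\phi$. Define

$$\phi_\kappa(\gamma)=\int\hat\phi(f)\,e(f^2/2\kappa)\,e(-f\gamma)\,df.$$

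The functions $\hat\phi(f)e(f^2/2\kappa)$, $\kappa\ge1$, form a bounded family in the Schwartz space. Hence $|\phi_\kappa(\gamma)|\le C(1+|\gamma|)^{-4}$. The bound $|e(f^2/2\kappa)-1|\le\pi f^2/\kappa$ also gives $|\phi_\kappa-\phi|\le C/\kappa$.

Take $v\in[-N/2,N/2]$ and put $\gamma_q=(v+qN)/w$. Poisson summation gives

$$H_w(v)=\frac{\sqrt L}2\sum_{q\in\mathbb Z}\int\phi(x)\,e(-\kappa\gamma_qx-\kappa x^2/2)\,dx.$$

By Fourier inversion and the Fresnel integral, the $q$th integral has modulus $\kappa^{-1/2}|\phi_\kappa(\gamma_q)|$. Since $L/\kappa=A^2$, the term $q=0$ has modulus $\frac A2|\phi_\kappa(v/w)|$. The other terms total at most $CA(w/N)^4$. This proves the upper bound on $|H_w|$ and, for large $b$, the lower bound.

Finally, $H_w$ is a trigonometric polynomial of degree at most $L/10$ in $2\pi v/N$. Bernstein's inequality gives $|H_w'|\le C(L/N)A=CA/M$. ■

### C. Proof of Lemma 3

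Write $g=G_r$, $w=w_r$ and $c=c_{i,r}$, and let $k$ be the target nearest to $c$. Suppose that the first test in (11) is passed. The three desired signals have the same modulus, which is then at least $\frac12\sqrt Kg^{0.4}$. Lemma 2 implies

$$\alpha_r|x_k|\ge g^{-0.1}/C,\qquad|n_k-c|\le Cwg^{0.025}.$$

Now $d_0d_2(d_1^*)^2=|d_0|^4e(-n_k\tau_r/N)$. Replacing each $d_q$ by $Y_q$ changes the phase of this product by at most $Cg^{-0.3}$.

The candidates for $c'$ are spaced by $N/\tau_r\asymp wg^{0.1}$. One of them is therefore within $Cwg^{-0.2}$ of $n_k$. It is the candidate nearest to $c$, because its distance from $c$ is much smaller than the spacing. Thus

$$|c_{i,r+1}-n_k|\le Cwg^{-0.2}\le w_{r+1}/20.\tag{C.1}$$

Also $\alpha_{r+1}|x_k|\ge g^{-0.1}/C\ge8G_{r+1}^{-0.1}$. This proves a).

For b), if the locked target were not the nearest, Lemma 2 would give $U\ge A_r/4$, which is a fault. Hence $|d_0|\ge\alpha_r|x_k|A_r/4\ge2\sqrt Kg^{0.4}$, and the first test is passed. The second test then follows from (C.1).

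For c), parts a) and b) show that the track stays locked on $k$ and finishes. By (C.1) and (10), $|\hat n-n_k|\le CMG_R^{-0.1}$. Lemma 2 then gives, at each level $r'\le R$,

$$\big|H_{w_{r'}}(\hat n-c_{i,r'})-H_{w_{r'}}(n_k-c_{i,r'})\big|\le CA_{r'}G_R^{-0.1}.$$

At level $R$, the lock gives $|H_{w_R}(n_k-c_{i,R})|\ge A_R/4$ and $\alpha_R\ge8G_R^{-0.1}$. Consequently,

$$|\hat X-x_ke(-n_kt_*/N)|\le CG_R^{-0.1}.$$

By (13), $|t_q-t_*|\le CL\log G_R$. The last factor of (14) therefore has phase error at most $CG_R^{-0.1}\log G_R$. Altogether,

$$|\hat d_q-d_q|\le C\alpha_rA_rG_R^{-0.1}\log G_R.$$

Since $r\le R-30$ and $1.1^{30}>17$, we have $A_r\le\sqrt KG_R^{0.03}$. This proves c). ■

### D. Proof of Lemma 4

Take the fixed target to be target 1. The variable $\beta$ is independent of the scene. Given $\beta$, the scene thus keeps its law, and $c_{i,0}$ equals $n_1$ plus a constant. All probabilities and means below are conditional on $\beta$. The times of the coarse search are deterministic.

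In (18), the argument of $\omega$ is a constant minus $n_k+n_1$. Each term has mean at most $Cw_0/N$, including the term $k=1$. Hence $\mathbb E\bar V_{i,t}\le C\sqrt K$.

In (17), we treat the terms with $k'\ne1$ by averaging over $n_{k'}$ first. In the terms with $k'=1$, we bound the second factor by 1 and average over $n_k$. This gives

$$\mathbb E\bar U_{i,r}\le CA_rG_r^{-1}(1+G_0^{-1})\le C\sqrt K.$$

Also $\mathbb E|\xi_m|\le C\sqrt K$ by (16).

Let $f_r$ be the largest fault probability of any track at level $r$. For a live track, $Y_q-d_q$ is the sum of three parts.

1. The error in (15). Its modulus has mean at most $C\sqrt K$.
2. The desired signals of lower-level tracks in the slot. They total at most $C\sqrt KG_r^{0.03}$, since their levels are at most $r-30$.
3. The residuals $d_q-\hat d_q$ of live tracks in the slot with levels $r'\ge r+30$.

A track in the third part has survived level $r'-1$. If it has no fault at levels $r'-1,\dots,R$, its residual is at most $\alpha_{r'}\sqrt K$, by Lemma 3 a) and c).

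The tracks scheduled for a slot are fixed in advance. Markov's inequality, applied to the first part and to $\bar U_{i,r}$, and a union bound therefore give

$$f_r\le C_3G_r^{-0.1}+\sum_{r'=r+30}^{R}\ \sum_{r''=r'-1}^Rf_{r''}\le C_3G_r^{-0.1}+\sum_{r''=r+1}^R(r''-r)f_{r''},$$

where $C_3=C_3(\rho)$. Since $G_{r+1}/G_r\ge G_0^{0.1}$, for large $G_0$ we have

$$\sum_{r''>r}(r''-r)G_{r''}^{-0.1}\le\tfrac12G_r^{-0.1}.$$

Downward induction yields $f_r\le2C_3G_r^{-0.1}$. ■

### E. Proof of Lemma 5

We use Gallagher's argument for the large sieve [15]. Let $\bar t$ be the midpoint of $I_m$, and define

$$F(u)=|I_m|^{-1/2}\sum_{t\in I_m}\varepsilon_t\chi_t\,e(-(t-\bar t)u).$$

Then $|a_m(n)|=|F(n/N)|$, $\int_0^1|F|^2=1$ and $\int_0^1|F'|^2\le\pi^2L^2$. The gates correspond to disjoint intervals $E\subset[0,1]$ of length at least $1/(20K)$. On each of them,

$$\sup_E|F|^2\le|E|^{-1}\int_E|F|^2+2\int_E|FF'|.$$

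Summing over the gates and applying the Cauchy–Schwarz inequality proves the claim. ■

### F. Proof of Lemma 6

We run the exponentiated gradient algorithm of Kivinen and Warmuth [16], with one copy for each lone target. The chips of block $m$ are determined by $\mathcal Z$ and the past. The contributions of the other targets are therefore known, and we subtract them.

For a lone target $k$, consider the pairs $(n,\gamma)$ with $n$ in its gate and $\gamma\in\{\pm1\pm j\}$. Since $|x_k|\le1$, some distribution $q_k^\circ$ on these pairs has $n=n_k$ surely and $\mathbb E\gamma=x_k$.

Start with uniform distributions $q_k$. At step $m$, predict

$$\hat y_m=\sum_k\mathbb E_{q_k}[\gamma a_m(n)]$$

and put $\delta_m=y_m-\hat y_m$. Then multiply each $q_k$ by $\exp(\mu g)$ and normalize, where

$$g(n,\gamma)={\rm Re}\{\delta_m^*\gamma a_m(n)\},\qquad\mu=1/(4W).$$

The potential $\sum_k{\rm KL}(q_k^\circ\|q_k)$ is nonnegative. Its initial value is at most $K\log(4s+4)\le K\ell$. At step $m$ it decreases by

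$$\sum_k\big(\mu\,\mathbb E_{q_k^\circ}g-\log\mathbb E_{q_k}\exp(\mu g)\big).$$

On a gate, $|g|\le\sqrt2\,|\delta_m|\max|a_m|$. Hoeffding's lemma therefore gives

$$\log\mathbb E_{q_k}\exp(\mu g)\le\mu\,\mathbb E_{q_k}g+\mu^2|\delta_m|^2\max|a_m|^2,$$

with the maximum taken over the gate of $k$. By Lemma 5, the decrease is at least

$$\mu\,{\rm Re}\{\delta_m^*(\delta_m-\zeta_m)\}-\mu^2W|\delta_m|^2\ge\mu\big(|\delta_m|^2/4-|\zeta_m|^2/2\big).$$

Summing over $m$ proves the lemma. ■

### G. Proof of Lemma 7

Use independent uniform chips and the normalization (4). Put

$$\hat X_n=M^{-1}\sum_ma_m(n)^*y_m,\qquad X_n=\sum_{k:\,n_k=n}x_k.$$

Given the scene, the summands of $\hat X_n$ are independent and $\mathbb E\hat X_n=X_n$.

Let $\kappa_m=K+L^{-1}\sum_{t\in I_m}|\tilde s_t|^2\le3K^2$. The sub-Gaussian norms of $a_m(n)$ and $y_m$ are at most $C$ and $C\sqrt{\kappa_m}$. Their product thus has sub-exponential norm at most $C\sqrt{\kappa_m}$. Bernstein's inequality [17, Lemma 2.7.7 and Theorem 2.8.1] gives

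$$\mathbb P\{|\hat X_n-X_n|>\eta/8\}\le4\exp\Big(-\frac1C\min\Big\{\frac{M^2}{\sum_m\kappa_m},\frac M{\max_m\sqrt{\kappa_m}}\Big\}\Big).$$

By Markov's inequality, $\sum_m\kappa_m\le CMK$ outside a set of scenes of probability at most $\eta/4$. For the remaining scenes, a suitable $M=\lceil CK\ell\rceil$ makes the bound at most $(K/N)^2$. This $M$ is at most $N$ when $N/K$ is large. The expected number of indices with error above $\eta/8$ is then at most $K^2/N$.

Output $\{n:|\hat X_n|>\eta/8\}$, trimmed to $K$ elements. A target has gain at most $\eta/4$ with probability $\eta/4$, and it shares its delay with probability at most $K/N$. Any other miss before trimming, and any false report, requires an error above $\eta/8$. The hit rate is therefore at least $1-\eta/2-3K/N\ge1-\eta$. ■
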